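# Parameter Derivatives of Log-Barrier Minimizers on Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear programs whose data are infinitely differentiable in the variables and in a vector of parameters, and ask whether differentiating the minimizers of the log-barrier function yields the derivatives of a degenerate solution. We assume that the sequence of minimizers is *moderate*: it converges like a positive power of the barrier parameter, while the inverse Hessian and the reciprocals of the constraint values grow at most like a negative power. We prove that, for parameters outside a countable union of Lipschitz hypersurfaces, the derivatives of every order converge essentially as fast as the minimizers themselves. Outside another such set, the limits equal the derivatives of the limiting solution map wherever those exist. No constraint qualification, strict complementarity, or second-order condition is required. Moderation is automatic for convergent sequences with nonsingular Hessians if the data are analytic in the variables. It also follows from the Mangasarian-Fromovitz condition together with a subspace second-order condition. Under the latter assumptions, and for convex quadratic data with a unique solution, the first-order result extends to inexact primal-dual iterates near the central path.

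## 1. Introduction

The subject of this paper is the parametrized nonlinear program

$$\min_x f(x,p) \qquad \text{subject to} \qquad c(x,p)\ge 0, \tag{1.1}$$

where $f:\mathbf R^n\times\mathbf R^d\to\mathbf R$ and $c:\mathbf R^n\times\mathbf R^d\to\mathbf R^m$ are infinitely differentiable. Its log-barrier function is

$$P(x;\mu,p)=f(x,p)-\mu\sum_{i=1}^m\log c_i(x,p). \tag{1.2}$$

A stationary point of $P$ with nonsingular Hessian extends locally to a smooth function $x(\mu,p)$, and

$$\partial_p x(\mu,p)=-P_{xx}^{-1}P_{xp}. \tag{1.3}$$

Since a barrier method has already factored $P_{xx}$, this is an inexpensive estimate of the derivative of the solution of (1.1). Fiacco [7] proved that the estimate converges as $\mu\downarrow0$ under linear independence of the active constraint gradients, strict complementarity, and second-order sufficiency. Primal-dual versions of (1.3) are used for sensitivity analysis [12] and for training models that contain optimization problems [1].

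Wright and Orban [19] showed that the minimizers themselves behave well when the first two of these conditions fail. Under the Mangasarian-Fromovitz constraint qualification and a second-order condition, their distance to the solution is of order $\mu$ if strict complementarity holds, and of order $\mu^{1/2}$ otherwise. The derivatives are more delicate, because the limiting Jacobian of the optimality conditions is singular. Consider

$$\min\; x_1+\tfrac12x_2^2 \qquad\text{subject to}\qquad x_1\ge0,\quad x_1-px_2\ge0. \tag{1.4}$$

The solution is $x=0$ for every $p$, so its derivative is zero. The barrier minimizer satisfies $x_2=-\mu p/(x_1-px_2)$ and equals $(2\mu,0)$ when $p=0$. Hence $\partial_px_2(\mu,0)=-1/2$ for every $\mu$. The estimate (1.3) has the wrong limit, although all assumptions of [19, Section 3] hold at $p=0$.

Problem (1.4) is degenerate for every $p$, since strict complementarity fails when $p\neq0$. We show that, even when degeneracy persists in this way, failures of (1.3) are confined to a small set of parameters. Our hypothesis is that the stationary points $x^k=x(\mu_k,p)$ and their limit $x^*$ satisfy three power bounds, stated in (2.2). We call such sequences *moderate*.

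Theorem 4.1 provides a countable union $\mathcal Z$ of Lipschitz hypersurfaces, depending only on $f$ and $c$, with the following property. If $p\notin\mathcal Z$, every moderate sequence satisfies

$$\|\partial_p^\alpha x(\mu_k,p)-X_\alpha^*\|=O\big(\|x^k-x^*\|+\mu_k^K\big) \tag{1.5}$$

for every multi-index $\alpha\ne0$ and every $K>0$, where $X^*_\alpha$ depends only on $(x^*,p)$. For a scalar parameter, $\mathcal Z$ is countable. If the limit points are given by a function $x^*=\xi(p)$, then outside another such set the $X_\alpha^*$ equal the derivatives of $\xi$ wherever these exist. If $\xi$ is merely measurable, they are its approximate derivatives almost everywhere.

Section 4.2 gives sufficient conditions for moderation. If the data are analytic in $x$, it is enough that the sequence converges and that (1.3) is defined. This case includes linear, quadratic, polynomial, and semidefinite programs with smoothly varying coefficients, whether or not their solutions are unique. For general data, the Mangasarian-Fromovitz condition and a subspace second-order condition suffice. Quadratic growth can replace the latter, for almost all parameters, if the $\mu_k$ are summable and a random linear function is added to the barrier term. Section 4.3 treats inexact primal-dual iterates. These results rest on a theorem about implicit differentiation at approximate roots of singular systems, proved in Section 3.

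Much of the earlier work on degenerate sensitivity concerns the exact solution. Under the Mangasarian-Fromovitz condition and a strong second-order condition, it is directionally differentiable (Shapiro [17]) but need not be locally Lipschitz (Robinson [14]; see also [10]). Ralph and Dempe [13] compute directional derivatives under an additional constant rank condition. Closer to our question, Sturm and Zhang [18] prove that the right-hand-side derivatives of the semidefinite central path converge under strict complementarity. Jiang, He, Hong, and Zhang [8] obtain nondegeneracy at almost every parameter by perturbing the objective and the constraints, whereas we leave (1.1) unchanged.

Semialgebraic and definable methods have been applied to barrier paths by Basu and Mohammad-Nezhad [3], to limits of gradients by Schechtman [16], and to the adjoint method by Bolte, Pauwels, and Traoré [6]. If the data are semialgebraic or analytic *jointly* in $(x,p)$, then (1.5) can be deduced from Pawłucki's Puiseux theorem with parameters [11]. Its first-order part is then a relative of the generic regularity conditions of stratification theory [9]. Smooth data admit no such stratification: degeneracy can occur on a Cantor set of parameters of positive measure. The contribution of this paper is the result for smooth data and for inexact iterates. We use Pawłucki's theorem as a tool, and we borrow from Yomdin [20] the idea of carrying semialgebraic estimates over to smooth maps through Taylor polynomials.

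## 2. Assumptions, Notation, and Preliminary Results

### 2.1. Assumptions

The functions $f$ and $c$ are of class $C^\infty$ throughout. Subscripts $x$ and $p$ denote partial derivatives, and $\nabla$ is the gradient in $x$. We write $\mathcal L(x,\lambda,p)=f-\lambda^Tc$ and

$$M(x,\lambda,p)=\mathcal L_{xx}+\sum_{i=1}^m\frac{\lambda_i}{c_i}\nabla c_i\nabla c_i^T. \tag{2.1}$$

When $\lambda_i=\mu/c_i$, we have $P_x=\mathcal L_x$ and $P_{xx}=M$.

A *barrier sequence* at $p$ with limit $x^*$ consists of positive numbers $\mu_k\to0$ and points $x^k\to x^*$ with $c(x^k,p)>0$ and $P_x(x^k;\mu_k,p)=0$. The points need not be minimizers. The sequence is *moderate* if there are $a>0$ and $N>0$ such that, for all large $k$, the Hessian is nonsingular and

$$\|x^k-x^*\|\le\mu_k^{a}, \tag{2.2a}$$
$$c_i(x^k,p)\ge\mu_k^{N},\qquad i=1,\dots,m, \tag{2.2b}$$
$$\|P_{xx}(x^k;\mu_k,p)^{-1}\|\le\mu_k^{-N}. \tag{2.2c}$$

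The following conditions, for fixed $p$, serve only to verify bounds of this kind. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x^*$ if some vector has positive inner product with every active constraint gradient. *Quadratic growth* holds if, for some $\eta>0$,

$$f(x)-f(x^*)\ge\eta\|x-x^*\|^2\quad\text{for all feasible }x\text{ near }x^*. \tag{2.3}$$

Let $\mathcal S_\lambda$ be the set of Lagrange multipliers at $x^*$, and let $\mathcal I_+$ be the set of indices $i$ such that $\lambda_i^*>0$ for some $\lambda^*\in\mathcal S_\lambda$. The *subspace second-order condition* is that $\mathcal S_\lambda\neq\emptyset$ and

$$w^T\mathcal L_{xx}(x^*,\lambda^*)w>0\quad\text{for all }\lambda^*\in\mathcal S_\lambda\text{ and all }w\ne0\text{ with }\nabla c_i(x^*)^Tw=0,\ i\in\mathcal I_+. \tag{2.4}$$

It implies (2.3). Under strict complementarity, it is the second-order condition of [19, Section 3].

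### 2.2. Notation

Norms are Euclidean or induced, and $O$, $o$, and $\Theta$ have their usual meanings.

A subset of $\mathbf R^d$ is *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. Thin sets have Hausdorff dimension at most $d-1$, and they are countable when $d=1$.

When a point $p_0$ has been fixed, we write $r=\|p-p_0\|$. A *sector* at $p_0$ is a set

$$\{p_0+tv \mid 0<t<t_0,\ v\in B\},$$

where $B$ is an open ball whose closure does not contain $0$. A *subsector* is obtained by decreasing $t_0$ and replacing $B$ by a ball inside it.

Let $\xi$ be a function on $E\subset\mathbf R^d$, let $p_0\in E$, and let $T$ be a polynomial of degree at most $\ell$. We call $T$ a *Taylor polynomial* of order $\ell$ for $\xi$ at $p_0$ if $\|\xi(p)-T(p)\|=o(r^\ell)$ as $p\to p_0$ in $E$. We call it an *approximate Taylor polynomial* if, for every $\epsilon>0$, the set $\{p\in E\mid\|\xi(p)-T(p)\|\le\epsilon r^\ell\}$ has Lebesgue density one at $p_0$.

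### 2.3. Preliminary Results

We use the following standard facts [5]. Sets and functions defined from semialgebraic ones by quantifiers, infima, limits, or differentiation are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set of positive measure contains a ball.

We also use a special case of Pawłucki's theorem [11]. Suppose that $W(t,v)$ is bounded, analytic, and semialgebraic on $(0,t_0)\times B$. Then there is a positive integer $\nu$ such that $W(t^\nu,v)$ extends analytically to a neighborhood of $(0,v_0)$, for all $v_0\in B$ outside a nowhere dense set.

**Lemma 2.1.** *Let $w$ be a real semialgebraic function on a sector at $p_0$. There is a subsector on which $w$ is smooth and either vanishes identically or satisfies $|w|=\Theta(r^q)$ for some rational $q$. On this subsector,*

$$|\partial^\alpha w|=O\big(|w|\,r^{-|\alpha|}\big)\quad\text{for every }\alpha. \tag{2.5}$$

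*Proof.* Put $W(t,v)=w(p_0+tv)$. By cylindrical decomposition with $t$ as the last coordinate, we can shrink $t_0$ and $B$ so that $W$ is analytic and either $|W|\le1$ throughout or $|W|>1$ throughout. Apply Pawłucki's theorem to $W$ or to $1/W$. Unless $W\equiv0$, factor out the lowest power of $t$ and shrink again. We obtain $W=t^qh(t^{1/\nu},v)$, where $h$ is analytic and nowhere zero near $[0,t_0^{1/\nu}]\times\operatorname{cl}B$. The claims follow because $r=\Theta(t)$ and $\partial^\alpha w=t^{-|\alpha|}\partial_v^\alpha W$. ∎

Let $\mathcal A\subset\mathbf R^{n'}\times\mathbf R^d$ be any set. We say that $(w_0,p_0)\in\mathcal A$ is *surrounded* if, for every $v\in\mathbf R^d$, there are $(w_k,p_k)\in\mathcal A$ and $t_k\downarrow0$ with $w_k\to w_0$ and $(p_k-p_0)/t_k\to v$. The next result is a form of the classical theorem on contingents [15, Chapter IX].

**Lemma 2.2.** *The points of $\mathcal A$ that are not surrounded project onto a thin subset of $\mathbf R^d$.*

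*Proof.* If $(w_0,p_0)$ is not surrounded, there are rational balls $V\ni w_0$ and $B$, with $0\notin\operatorname{cl}B$, and a rational $t_0>0$ such that $\mathcal A$ does not meet $V\times(p_0+(0,t_0)B)$. Fix one of the countably many triples $(V,B,t_0)$, and consider the set of all $p_0$ that arise from it. No difference of two of its points lies in $\pm(0,t_0)B$. Each of its subsets of small diameter therefore lies on a Lipschitz graph over the hyperplane orthogonal to the center of $B$. ∎

## 3. Behavior of Implicit Derivatives near a Singular Solution

In this section we work with a general square system $G(z,p)=0$ in unknowns $z=(x,y)\in\mathbf R^n\times\mathbf R^s$. In the applications, $y$ contains the multipliers, which need not converge or remain bounded. Section 3.1 introduces the quantities to be estimated and treats polynomial systems. Section 3.2 proves convergence, and Section 3.3 identifies the limit. We fix an order $\ell\ge1$ and make one assumption.

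**Assumption 3.1.** *The map $G:\mathbf R^{n+s}\times\mathbf R^d\to\mathbf R^{n+s}$ is a polynomial in $y$ whose coefficients are $C^\infty$ functions of $(x,p)$.*

### 3.1. Motivation

Near any point at which $G_z$ is nonsingular, the residual $u=G(z,p)$ and the parameter $p$ form a coordinate system. In these coordinates, define the commuting operators

$$D_j=\frac{\partial}{\partial p_j},\qquad \theta_i=u_i\frac{\partial}{\partial u_i}.$$

Thus $D_jx$ is the $x$-part of $-G_z^{-1}\,\partial G/\partial p_j$, which is the implicit function formula evaluated at an approximate root. Likewise, $-\theta_ix$ is the contribution of the $i$th residual to the Newton step in $x$. We set

$$X(z,p)=(D^\alpha x)_{1\le|\alpha|\le\ell},\qquad \kappa(z,p)=\sum_{1\le|\beta|\le\ell}\|\theta^\beta x\|,\qquad \chi(z,p)=\|z\|+\|G_z^{-1}\|,$$

with $\kappa=\chi=\infty$ where $G_z$ is singular. For integers $N\ge2$ and for $\delta\in(0,1)$, define

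$$\mathcal N_N(x^*,p,\delta)=\big\{z\ \big|\ \|x-x^*\|+\kappa(z,p)\le\delta,\ \ \chi(z,p)\le\delta^{-N}\big\}. \tag{3.1}$$

These sets increase with $N$. We call $(x^*,p)$ *accessible* if, for some $N$, the set (3.1) is nonempty for arbitrarily small values of $\delta$.

Our aim is to show that $X$ is accurate to $O(\delta)$ on (3.1). The first lemma explains why this is plausible: along a semialgebraic family of approximate roots, each differentiation costs only a factor $1/r$. We apply it with $\delta=r^K$ and $K$ large, so that this cost is an arbitrarily small power of $1/\delta$.

**Lemma 3.1.** *Suppose that $G$ is polynomial in $(z,p)$. Let $z(p)=(x(p),y(p))$ and $\xi(p)$ be semialgebraic functions on a sector at $p_0$ with*

$$\|x(p)-\xi(p)\|+\kappa(z(p),p)\le2r^K. \tag{3.2}$$

*Then there is a subsector on which $\xi$ is smooth and*

$$\|(D^\alpha x)(z(p),p)-\partial^\alpha\xi(p)\|=O(r^{K-|\alpha|}),\qquad|\alpha|\le\ell. \tag{3.3}$$

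*Proof.* By Lemma 2.1, we may assume that $z$ and $\xi$ are smooth. For $|\alpha|+|\beta|\le\ell$, put

$$u(p)=G(z(p),p),\qquad h_{\alpha,\beta}(p)=(D^\alpha\theta^\beta x)(z(p),p),\qquad g_\alpha=h_{\alpha,0}-\partial^\alpha\xi .$$

Pass to a subsector on which the conclusion of Lemma 2.1 holds for every component of these functions. With $e_i$ and $e_j$ denoting unit multi-indices, the chain rule gives, for $|\alpha|+|\beta|<\ell$,

$$\partial_jh_{\alpha,\beta}=h_{\alpha+e_j,\beta}+\sum_i\frac{\partial_ju_i}{u_i}\,h_{\alpha,\beta+e_i}. \tag{3.4}$$

The sum omits the indices for which $u_i\equiv0$. By (2.5), its coefficients are $O(1/r)$, and $\partial_jh_{\alpha,\beta}=O(\|h_{\alpha,\beta}\|/r)$. We have $h_{0,\beta}=O(r^K)$ for $\beta\ne0$ by (3.2). Induction on $|\alpha|$ therefore yields

$$h_{\alpha,\beta}=O(r^{K-|\alpha|}),\qquad\beta\ne0,\quad|\alpha|+|\beta|\le\ell.$$

Taking $\beta=0$ in (3.4), we now find that

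$$g_{\alpha+e_j}=\partial_jg_\alpha+O(r^{K-|\alpha|-1})=O(\|g_\alpha\|/r)+O(r^{K-|\alpha|-1}).$$

Since $g_0=O(r^K)$, a second induction gives (3.3). ∎

### 3.2. Convergence of the Derivatives

The bound on $\chi$ in (3.1) allows us to replace $G$ locally by a polynomial system $\hat G$. Quantities formed from $\hat G$ carry a hat.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds, and let $(x_0,p_0)$, $\gamma>0$, and $N$ be given. There are a polynomial system $\hat G$ and a positive integer $N_1$ with the following property for all small $\delta$. If*

$$\|(x,p)-(x_0,p_0)\|\le\delta^\gamma\qquad\text{and}\qquad\min\{\chi(z,p),\hat\chi(z,p)\}\le\delta^{-N},$$

*then both Jacobians are nonsingular at $(z,p)$, and*

$$|\chi-\hat\chi|+|\kappa-\hat\kappa|+\|X-\hat X\|\le\delta^2,\qquad\|\hat X\|\le\delta^{-N_1}.$$

*Proof.* Form $\hat G$ by replacing each coefficient of $G$ with its Taylor polynomial of degree $\nu>\ell$ at $(x_0,p_0)$. Let $g$ be the degree of $G$ in $y$. At the points in question, the derivatives of orders $0,\dots,\ell$ of $G$ and $\hat G$ are $O(\delta^{-Ng})$, and those of $G-\hat G$ are $O(\delta^{\gamma(\nu-\ell)-Ng})$. For large $\nu$, it follows that both Jacobians have inverses of norm at most $2\delta^{-N}$, and that these inverses differ by $O(\delta^{\gamma(\nu-\ell)-Ng-2N})$.

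Each $D^\alpha x$ and $\theta^\beta x$ that enters $X$ or $\kappa$ is a fixed polynomial in these derivatives and in the entries of the inverse Jacobian. Hence $\hat X=O(\delta^{-N_2})$, and the differences to be estimated are $O(\delta^{\gamma(\nu-\ell)-N_2})$, with an exponent $N_2$ independent of $\nu$. Choose $N_1>N_2$, and choose $\nu$ so that $\gamma(\nu-\ell)-N_2>2$. ∎

Let $\omega_N(x^*,p,\delta)$ be the diameter of $\{X(z,p)\mid z\in\mathcal N_N(x^*,p,\delta)\}$, taken as zero if the set is empty. Define

$$\mathcal A_N=\{(x^*,p)\mid\mathcal N_N(x^*,p,\delta)\ne\emptyset\ \text{ for all }\delta\le1/N\},$$
$$\mathcal B_N=\{(x^*,p)\mid\omega_N(x^*,p,\delta)>\delta^{1-1/N}\ \text{ for all }\delta\le1/N\}.$$

Note that $\mathcal B_N\subset\mathcal A_N$. The next result shows that behavior observed along one sequence of values of $\delta$ occurs for all small values.

**Lemma 3.3.** *Suppose that Assumption 3.1 holds.*

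*(i) Every accessible pair belongs to some $\mathcal A_N$.*

*(ii) If $\omega_N(x^*,p,\delta)$ is not $O(\delta)$ as $\delta\downarrow0$, then $(x^*,p)$ belongs to some $\mathcal B_{N'}$.*

*Proof.* Fix $(x^*,p)$ and omit it from the notation. Apply Lemma 3.2 at this point, with $\gamma=1$ and with $N+1$ in place of $N$. For small $\delta$ we obtain

$$\mathcal N_N(\delta)\subset\hat{\mathcal N}_{N+1}(2\delta),\qquad\hat{\mathcal N}_{N+1}(\delta)\subset\mathcal N_{N+2}(2\delta),$$
$$\omega_N(\delta)\le\hat\omega_{N+1}(2\delta)+2\delta^2,\qquad\hat\omega_{N+1}(\delta)\le\omega_{N+2}(2\delta)+2\delta^2 .$$

The set of $\delta$ for which $\hat{\mathcal N}_{N+1}(\delta)$ is nonempty is semialgebraic. If it accumulates at $0$, it contains an interval $(0,\delta_0)$. This proves (i).

The function $\hat\omega_{N+1}$ is finite and semialgebraic. In case (ii) it is not $O(\delta)$, so by Lemma 2.1 it is $\Theta(\delta^q)$ for some $q<1$. Thus $\omega_{N+2}(\delta)$ is at least a positive multiple of $\delta^q$ for all small $\delta$, and (ii) follows for large $N'$. ∎

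To use Lemma 3.2 at neighboring parameters, we need to know that their accessible points are close in a quantitative sense.

**Lemma 3.4.** *Suppose that Assumption 3.1 holds, and let $(x_0,p_0)$ and $N$ be given. There is a positive integer $K_0$ such that every $(x^*,p)\in\mathcal A_N$ sufficiently near $(x_0,p_0)$ satisfies*

$$\|x^*-x_0\|^{K_0}\le\|p-p_0\|.$$

*Proof.* Take $\hat G$ and $N_1$ from Lemma 3.2 with $\gamma=1/3$, and set $K_0=2N_1+2$. If the claim fails, there are pairs $(x^*,p)\in\mathcal A_N$ with $\rho=\|x^*-x_0\|$ arbitrarily small and $\|p-p_0\|<\rho^{K_0}$. Choose $z\in\mathcal N_N(x^*,p,\rho^2)$. By Lemma 3.2,

$$\rho/2\le\|x-x_0\|\le2\rho,\qquad\|p-p_0\|\le\rho^{K_0},\qquad\hat\kappa\le2\rho^2,\qquad\|\hat X\|\le\rho^{-2N_1}. \tag{3.5}$$

These are semialgebraic conditions on $(\rho,z,p)$. They therefore have a semialgebraic solution $(z(\rho),p(\rho))$ for all small $\rho>0$. Put $u(\rho)=\hat G(z(\rho),p(\rho))$. By Lemma 2.1 in one variable, $p'=O(\rho^{K_0-1})$, and $u_i'/u_i=O(1/\rho)$ unless $u_i\equiv0$. The chain rule gives

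$$x'(\rho)=\sum_jp_j'\,\hat D_jx+\sum_i\frac{u_i'}{u_i}\,\hat\theta_ix=O(\rho).$$

Since $x(\rho)\to x_0$, we conclude that $\|x(\rho)-x_0\|=O(\rho^2)$, contradicting (3.5). ∎

We can now prove the main result of the section.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. There is a thin set $\mathcal Z\subset\mathbf R^d$ such that, for every accessible pair $(x^*,p)$ with $p\notin\mathcal Z$, there is a unique $X^*(x^*,p)$ with the following property. For every $N$,*

$$\|X(z,p)-X^*(x^*,p)\|=O(\delta)\quad\text{as }\delta\downarrow0,\ \text{ uniformly for }z\in\mathcal N_N(x^*,p,\delta). \tag{3.6}$$

*Proof.* We first show that no point of $\mathcal B_N$ is surrounded. Suppose for contradiction that $(x_0,p_0)$ is such a point, and set $K=N\ell+1$.

Let $(x^*,p)\in\mathcal B_N$ be near $(x_0,p_0)$ with $p\ne p_0$, and put $\delta=r^K$. There are $z,z'\in\mathcal N_N(x^*,p,\delta)$ with $\|X(z,p)-X(z',p)\|>\delta^{1-1/N}$. By Lemma 3.4, both points satisfy the hypotheses of Lemma 3.2 with $\gamma=1/(2KK_0)$. Let $\hat G$ be the corresponding polynomial system, which does not depend on $(x^*,p)$. Then $\xi=x^*$, $z$, and $z'$ satisfy

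$$\|x-\xi\|+\hat\kappa(z,p)\le2r^K,\qquad\|x'-\xi\|+\hat\kappa(z',p)\le2r^K, \tag{3.7a}$$
$$\|\hat X(z,p)-\hat X(z',p)\|\ge\tfrac12r^{K-K/N}. \tag{3.7b}$$

Let $U$ be the semialgebraic set of parameters $p$ for which (3.7) has a solution $(\xi,z,z')$. Because $(x_0,p_0)$ is surrounded, $U$ meets every sector at $p_0$. Lemma 2.1, applied to the indicator function of $U$, shows that $U$ contains a sector.

Choose a semialgebraic solution of (3.7) on this sector. Apply Lemma 3.1 first to $(z,\xi)$ and then to $(z',\xi)$. On the resulting subsector,

$$\|\hat X(z,p)-\hat X(z',p)\|=O(r^{K-\ell}).$$

This contradicts (3.7b), since $K/N>\ell$. By Lemma 2.2, the projection of $\mathcal B_N$ is therefore thin. Let $\mathcal Z$ be the union of these projections.

Now let $(x^*,p)$ be accessible with $p\notin\mathcal Z$. By Lemma 3.3, $\omega_N(\delta)=O(\delta)$ for every $N$, and for some $N$ we can choose $z(\delta)\in\mathcal N_N(\delta)$ for all $\delta\le1/N$. If $\delta$ is small and $\delta/2\le\delta'\le\delta$, both $z(\delta)$ and $z(\delta')$ lie in $\mathcal N_{N+1}(\delta)$. Hence

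$$\|X(z(\delta),p)-X(z(\delta'),p)\|=O(\delta).$$

Summing a geometric series, we see that $X(z(\delta),p)$ has a limit $X^*$ and is within $O(\delta)$ of it. Finally, any $z\in\mathcal N_{N'}(\delta)$ satisfies $\|X(z,p)-X(z(\delta),p)\|\le\omega_{\max(N,N')}(\delta)=O(\delta)$. This proves (3.6). ∎

### 3.3. Identification of the Limit

Let $\xi:E\to\mathbf R^n$ be any function on a subset of $\mathbf R^d$. In the applications it is a solution map. Let $E^*$ be the set of $p\in E\setminus\mathcal Z$ for which $(\xi(p),p)$ is accessible, and put

$$J(p)=\big(\xi(p),X^*(\xi(p),p)\big),\qquad p\in E^*.$$

For $p_0\in E^*$, the limits in Theorem 3.1 define the polynomial

$$T_{p_0}(p)=\xi(p_0)+\sum_{1\le|\alpha|\le\ell}\frac1{\alpha!}X^*_\alpha(\xi(p_0),p_0)\,(p-p_0)^\alpha. \tag{3.8}$$

Let $E_N$ consist of those $p\in E^*$ such that, for every $\delta\le1/N$, some $z\in\mathcal N_N(\xi(p),p,\delta)$ satisfies $\|X(z,p)-X^*(\xi(p),p)\|\le N\delta$. By Lemma 3.3 and Theorem 3.1, $E^*$ is the union of the sets $E_N$.

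**Lemma 3.5.** *Suppose that Assumption 3.1 holds, and let $p_0\in E_N$ and $\epsilon>0$. Let $\Gamma_\epsilon$ be the set of $v\in\mathbf R^d$ for which there are $p_k\in E_N$ and $t_k\downarrow0$ with*

$$\frac{p_k-p_0}{t_k}\to v,\qquad J(p_k)\to J(p_0),\qquad\|\xi(p_k)-T_{p_0}(p_k)\|>\epsilon\|p_k-p_0\|^\ell. \tag{3.9}$$

*Then $\Gamma_\epsilon$ has measure zero.*

*Proof.* Set $K=\ell+1$. At the point $(\xi(p_0),p_0)$, take $K_0$ from Lemma 3.4, and take $\hat G$ from Lemma 3.2 with $\gamma=1/(2KK_0)$. Let $\phi(p)$ be the smaller of $1$ and the infimum of $\|(\hat\xi,\hat X(z,p))-J(p_0)\|$ over all $(\hat\xi,z)$ that satisfy

$$\|x-\hat\xi\|+\hat\kappa(z,p)\le2r^K,\qquad\|\hat\xi-T_{p_0}(p)\|\ge\epsilon r^\ell. \tag{3.10}$$

The function $\phi$ is semialgebraic. It tends to zero along every sequence (3.9). To see this, take $\hat\xi=\xi(p_k)$, take $z$ from the definition of $E_N$ with $\delta=r^K$, and apply Lemmas 3.4 and 3.2. Thus $\Gamma_\epsilon$ lies in the semialgebraic set

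$$\Big\{v\ \Big|\ \liminf_{t\downarrow0,\ v'\to v}\phi(p_0+tv')=0\Big\}.$$

Suppose that this set has positive measure. Then it contains a ball, and Lemma 2.1 gives a sector on which $\phi\to0$ as $r\to0$. On a subsector we can choose a semialgebraic solution of (3.10) with $(\hat\xi,\hat X)\to J(p_0)$.

By Lemma 3.1, on a further subsector $\hat\xi$ is smooth, and its derivatives of orders $0,\dots,\ell$ converge to those of $T_{p_0}$ at $p_0$. Integrating $\ell$ times along a ray of this subsector gives $\hat\xi-T_{p_0}=o(r^\ell)$ on the ray. This contradicts (3.10). ∎

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $\xi$ and $E^*$ be as above.*

*(i) For all $p_0\in E^*$ outside a thin set, if $\xi$ has a Taylor polynomial of order $\ell$ at $p_0$, that polynomial is $T_{p_0}$.*

*(ii) If $E$ and $\xi$ are measurable, then for almost all $p_0\in E^*$, the polynomial $T_{p_0}$ is an approximate Taylor polynomial of order $\ell$ for $\xi$ at $p_0$.*

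*Proof.* (i) By Lemma 2.2, after removing a thin set we may assume that $p_0\in E_N$ and that $(J(p_0),p_0)$ is surrounded in $\{(J(p),p)\mid p\in E_N\}$. Almost every $v$ lies outside all the sets $\Gamma_{1/j}$, $j=1,2,\dots$. For such a $v\neq0$, there is a sequence approaching $p_0$ in direction $v$ along which $\xi-T_{p_0}=o(r^\ell)$.

If $T$ is a Taylor polynomial of order $\ell$, then $T-T_{p_0}=o(r^\ell)$ along the same sequence. Were $T-T_{p_0}$ nonzero, its lowest nonzero homogeneous part would vanish at almost every $v$, which is impossible.

(ii) Lebesgue's density theorem holds for arbitrary sets if outer measure is used. After removing a null set, we may therefore assume that $p_0\in E_N$ and that $\{p\in E_N\mid J(p)\in V\}$ has outer density one at $p_0$ for every rational ball $V$ containing $J(p_0)$.

Suppose that the measurable set $H=\{p\in E\mid\|\xi(p)-T_{p_0}(p)\|\le\epsilon r^\ell\}$ does not have density one at $p_0$. Then there are $\tau>0$ and $t_k\downarrow0$ such that the complement of $H$ has measure at least $2\tau t_k^d$ in the ball $r\le t_k$. If the balls $V_k$ shrink to $J(p_0)$ slowly enough, the sets

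$$F_k=\{(p-p_0)/t_k\mid p\in E_N\setminus H,\ r\le t_k,\ J(p)\in V_k\}$$

have outer measure at least $\tau$ for large $k$. They lie in the unit ball, so the points that belong to infinitely many of their closures form a set of measure at least $\tau$. That set is contained in $\Gamma_\epsilon$, contradicting Lemma 3.5. ∎

## 4. Derivatives of Barrier Minimizers and Primal-Dual Iterates

We now return to (1.1). We prove (1.5) for moderate sequences, give conditions that imply moderation, and then relax the requirement that $P$ be minimized exactly.

### 4.1. Convergence along Moderate Sequences

Theorem 3.1 requires a bound on $\kappa$. For moderate sequences, this bound is automatic.

**Lemma 4.1.** *For any $p$, any moderate barrier sequence at $p$, and any positive integers $i$ and $K$,*

$$\mu_k^i\,\|\partial_\mu^ix(\mu_k,p)\|=O\big(\|x^k-x^*\|+\mu_k^K\big). \tag{4.1}$$

*Proof.* Hold $p$ fixed, and regard $\mu$ as the scalar parameter of the system

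$$G(z,\mu)=\big(\mathcal L_x,\ \lambda_1c_1-\mu,\ \dots,\ \lambda_mc_m-\mu\big),\qquad z=(x,\lambda). \tag{4.2}$$

Its linearization with right-hand side $(g,w)$ has the solution

$$\Delta x=M^{-1}\Big(g+\sum_j\frac{w_j}{c_j}\nabla c_j\Big),\qquad\Delta\lambda_j=\frac{w_j-\lambda_j\nabla c_j^T\Delta x}{c_j}. \tag{4.3}$$

Let $z^k=(x^k,\lambda^k)$ with $\lambda_j^k=\mu_k/c_j(x^k,p)$. By (2.2) and (4.3), $\chi(z^k,\mu_k)$ is bounded by a power of $1/\mu_k$. The residual vanishes at $z^k$, so $\kappa=0$ and $D^ix=\partial_\mu^ix(\mu_k,p)$ there.

By (2.2a), Lemma 3.2 applies at $(x^*,0)$ with $\ell=i$ and $\delta=\mu_k^K$. It therefore suffices to show that

$$Q(z,\mu)=\frac{\mu^i\|\hat D^ix\|}{\|x-x^*\|+\mu^K}$$

is bounded, for small $\mu$, on the semialgebraic set where $\hat\kappa(z,\mu)\le\mu^K$.

If it is not, the infimum of $1/(1+Q)$ over admissible $z$ is a semialgebraic function of $\mu$ that tends to zero. Hence there is an admissible semialgebraic curve $z(\mu)$ along which $Q\to\infty$. Lemma 3.1 with $\xi=x$, followed by (2.5) for the components of $x(\mu)-x^*$, gives

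$$\hat D^ix=x^{(i)}(\mu)+O(\mu^{K-i})=O\big(\mu^{-i}(\|x(\mu)-x^*\|+\mu^K)\big).$$

Thus $Q$ is bounded on the curve, a contradiction. ∎

**Theorem 4.1.** *Let $f$ and $c$ be of class $C^\infty$. There is a thin set $\mathcal Z$ such that, for $p\notin\mathcal Z$, every moderate barrier sequence at $p$ with limit $x^*$ satisfies*

$$\|\partial_p^\alpha x(\mu_k,p)-X^*_\alpha(x^*,p)\|=O\big(\|x^k-x^*\|+\mu_k^K\big)$$

*for all $\alpha\ne0$ and $K>0$. The vectors $X^*_\alpha(x^*,p)$ do not depend on the sequence.*

*Suppose further that $\xi(p)$ is the limit of a moderate barrier sequence for each $p$ in a set $E$. Then, outside a thin subset of $E$, every Taylor polynomial of $\xi$ is given by (3.8). If $E$ and $\xi$ are measurable, then almost everywhere in $E$ the function $\xi$ has approximate Taylor polynomials of all orders, and they are given by (3.8).*

*Proof.* Fix $\ell$ and a positive integer $K$. We apply Section 3 to

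$$G(z,p)=\big(\mathcal L_x,\ \lambda_1c_1-\mu,\ \dots,\ \lambda_mc_m-\mu,\ \mu\big),\qquad z=(x,\lambda,\mu).$$

At $z^k=(x^k,\lambda^k,\mu_k)$ the residual is $(0,\dots,0,\mu_k)$. Holding it fixed means following the stationary point of $P(\cdot\,;\mu_k,p)$, so $D^\alpha x=\partial^\alpha_px(\mu_k,p)$.

The only terms of $\kappa(z^k,p)$ that can be nonzero are $\|(\mu\partial_\mu)^ix\|$ for $1\le i\le\ell$. By Lemma 4.1, there is a constant $C$ such that, for large $k$,

$$\|x^k-x^*\|+\kappa(z^k,p)\le\delta_k,\qquad\text{where }\ \delta_k=C\big(\|x^k-x^*\|+\mu_k^K\big).$$

By (2.2) and (4.3), $\chi(z^k,p)$ is bounded by a power of $1/\mu_k$. By (2.2a), it is then also bounded by a power of $1/\delta_k$. Hence $z^k\in\mathcal N_N(x^*,p,\delta_k)$ for some $N$ and all large $k$.

Theorems 3.1 and 3.2 give the claims up to order $\ell$. Their exceptional sets do not depend on $K$, and we take their union over $\ell$. ∎

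### 4.2. Conditions That Imply Moderation

We omit the fixed parameter from the notation. With Section 4.3 in mind, we work with a class larger than that of barrier sequences. Call $(x^k,\lambda^k,\mu_k)$ *near-central* if $0<\mu_k\to0$, $x^k\to x^*$, $\lambda^k>0$, and

$$c(x^k)>0,\qquad\lambda_i^kc_i(x^k)=\Theta(\mu_k)\ \text{ for all }i,\qquad\|\mathcal L_x(x^k,\lambda^k)\|=O(\mu_k). \tag{4.4}$$

When $M_k=M(x^k,\lambda^k)$ is nonsingular, define

$$\sigma_k=\|M_k^{-1}\|\,\|\mathcal L_x(x^k,\lambda^k)\|+\sum_{i=1}^m\|\lambda_i^kM_k^{-1}\nabla c_i(x^k)\|. \tag{4.5}$$

Part (i) of the next lemma is a variant of [19, Theorem 4.3] in the quadratic growth setting of Anitescu [2].

**Lemma 4.2.** *Consider a near-central sequence. In each of the following cases, $\lambda^k$ is bounded.*

*(i) If MFCQ and (2.3) hold at $x^*$, then $\|x^k-x^*\|=O(\mu_k^{1/2})$.*

*(ii) If MFCQ and (2.4) hold at $x^*$, then $M_k$ is positive definite for large $k$, $\|M_k^{-1}\|=O(1)$, and $\|x^k-x^*\|+\sigma_k=O(\mu_k^{1/2})$.*

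*(iii) If $f$ and all $-c_i$ are convex polynomials in $x$ of degree at most two, and $x^*$ is the unique solution, then $M_k$ is positive definite for large $k$, $\|M_k^{-1}\|=O(1/\mu_k)$, and $\|x^k-x^*\|+\sigma_k=O(\mu_k^a)$ for some $a>0$.*

*Proof.* We drop the index $k$ and put $w=x-x^*$. MFCQ holds in case (iii) as well, because there are strictly feasible points. The multipliers of inactive constraints are $O(\mu)$. Taking the inner product of $\mathcal L_x$ with the MFCQ vector bounds the remaining ones. All limit points of $\lambda$ lie in $\mathcal S_\lambda$.

(i) Let $\hat\lambda$ be the point of $\mathcal S_\lambda$ nearest to $\lambda$. Put $\Delta=f(x)-f(x^*)$ and $R=\frac12w^T\mathcal L_{xx}(x^*,\hat\lambda)w$. Expanding the right side of $f(x^*)\ge\mathcal L(x^*,\lambda)$ about $x$ gives

$$\Delta+R\le O(\mu)+o(\|w\|^2). \tag{4.6}$$

Expansion about $x^*$ gives, uniformly for $\lambda^*\in\mathcal S_\lambda$,

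$$\Delta=(\lambda^*)^Tc(x)+\tfrac12w^T\mathcal L_{xx}(x^*,\lambda^*)w+o(\|w\|^2). \tag{4.7}$$

Choosing $\lambda^*$ positive on $\mathcal I_+$, we deduce that

$$c_i(x)=O(\mu+\|w\|^2),\qquad i\in\mathcal I_+. \tag{4.8}$$

Since $\hat\lambda$ is supported on $\mathcal I_+$ and $\hat\lambda-\lambda\to0$, it follows that $\hat\lambda^Tc(x)=O(\mu)+o(\|w\|^2)$. With $\lambda^*=\hat\lambda$, equation (4.7) now gives $\Delta-R\le O(\mu)+o(\|w\|^2)$. Adding (4.6) and using (2.3), we obtain $\|w\|^2=O(\mu)$.

(ii) By (i) and (4.8), $\lambda_i/c_i\to\infty$ for $i\in\mathcal I_+$. By (2.4) and compactness of $\mathcal S_\lambda$, there are positive $\rho$ and $\eta_1$ such that eventually $\mathcal L_{xx}+\rho\sum_{i\in\mathcal I_+}\nabla c_i\nabla c_i^T\succeq\eta_1I$. Hence

$$M\succeq\eta_1I+\frac12\sum_{i=1}^m\frac{\lambda_i}{c_i}\nabla c_i\nabla c_i^T .$$

For $h=\lambda_iM^{-1}\nabla c_i$ we have $h^TMh=\lambda_i\nabla c_i^Th\le(2\lambda_ic_i\,h^TMh)^{1/2}$, so that

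$$h^TMh\le2\lambda_ic_i=O(\mu). \tag{4.9}$$

The claims follow.

(iii) The Łojasiewicz inequality [5] gives $C$ and $a>0$ such that $\|\tilde x-x^*\|\le C(f(\tilde x)-f(x^*))^a$ for all feasible $\tilde x$ within distance $1$ of $x^*$. By convexity, $\mathcal L(x,\lambda)\le f(x^*)+O(\mu)$.

Suppose that $\|h\|\le1/2$ and $h^TMh\le\tau\mu$, where $\tau$ is a small positive constant. The matrix $M$ is the sum of the positive semidefinite terms $\nabla^2f$, $-\lambda_i\nabla^2c_i$, and $(\lambda_i/c_i)\nabla c_i\nabla c_i^T$. Together with (4.4), this gives

$$|c_i(x+h)-c_i(x)|\le(\tau\mu c_i/\lambda_i)^{1/2}+\tau\mu/(2\lambda_i)\le c_i(x).$$

Thus $x+h$ is feasible, and

$$f(x+h)=\mathcal L(x+h,\lambda)+\lambda^Tc(x+h)\le f(x^*)+O(\mu).$$

It follows that $w$ and all such $h$ are $O(\mu^a)$. By convexity, the whole set $\{h\mid h^TMh\le\tau\mu\}$ has radius $O(\mu^a)$. Therefore $M$ is positive definite and $\|M^{-1}\|=O(\mu^{2a-1})$. The bound (4.9) holds as before and gives $\sigma=O(\mu^a)$. ∎

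**Theorem 4.2.** *A barrier sequence at $p$ with limit $x^*$ is moderate in either of the following cases.*

*(i) The functions $f(\cdot,p)$ and $c(\cdot,p)$ are analytic near $x^*$, and the Hessians $P_{xx}(x^k;\mu_k,p)$ are nonsingular.*

*(ii) MFCQ and (2.4) hold at $x^*$.*

*Proof.* (i) Consider the set of $(x,\mu)$ with $\mu>0$, $c(x)>0$, $P_x=0$, and $\det P_{xx}\ne0$. It is a one-dimensional manifold, and clearing denominators shows that it is semianalytic near $(x^*,0)$. Its germ at that point is therefore a finite union of arcs $(x(t),\mu(t))$, $0<t<t_0$, that extend analytically to $t=0$ with value $(x^*,0)$; see [4].

On each arc, $\|x-x^*\|=O(t)$. The functions $\mu$, $c_i$, and $(c_1\cdots c_m)^{2n}\det P_{xx}$ are analytic in $t$ and not identically zero, so they are comparable in size to powers of $t$. Cramer's rule now gives (2.2).

(ii) With $\lambda_i^k=\mu_k/c_i(x^k)$, the sequence is near-central. Apply Lemma 4.2(ii). ∎

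Case (i) covers a semidefinite constraint $C(x,p)\succeq0$ with the barrier $-\log\det C$, by taking $c=\det C$. In case (ii), for $p\notin\mathcal Z$, every parameter derivative converges at the rate $O(\mu_k^{1/2})$. Under the assumptions of [19, Section 3], which include strict complementarity, the rate is $O(\mu_k)$ by [19, Lemma 3.5].

Under quadratic growth alone, we have no bound on $P_{xx}^{-1}$. A random linear term in the barrier supplies one without changing (1.1).

**Corollary 4.1.** *Fix a positive summable sequence $\mu_k$, and replace $P$ by $P-\mu\,b^Tx$, where $b\in\mathbf R^n$. For almost every $(p,b)$, each barrier sequence with these $\mu_k$ whose limit satisfies MFCQ and (2.3) is moderate, and its parameter derivatives of all orders converge at the rate $O(\mu_k^{1/2})$.*

*Proof.* The new function is the log-barrier function of (1.1) with the additional constraint $\exp(b^Tx)\ge0$, which is never active. Thus Theorem 4.1 applies with $(p,b)$ as the parameter. Lemma 4.2(i) gives (2.2a), (2.2b), and the rate, so only (2.2c) remains.

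At a stationary point we have $b=P_x/\mu_k$. The map $(x,p)\mapsto(P_x/\mu_k,p)$ has Jacobian determinant $\mu_k^{-n}\det P_{xx}$. Hence the strictly feasible points of a fixed ball at which $|\det P_{xx}|<\mu_k^{n+1}$ have an image of measure $O(\mu_k)$.

Apply the Borel-Cantelli lemma to each ball of integer radius. For almost every $(p,b)$, every barrier sequence then satisfies $|\det P_{xx}|\ge\mu_k^{n+1}$ for large $k$. Bounded multipliers give $\|P_{xx}\|=O(1/\mu_k)$, and so $\|P_{xx}^{-1}\|=O(\mu_k^{-2n})$. ∎

### 4.3. Relaxing Exact Minimization

Primal-dual methods do not compute stationary points of $P$. The derivative estimate supplied by their Newton matrix at an iterate $(x^k,\lambda^k)$ is

$$S_k=-M_k^{-1}\Big(\mathcal L_{xp}+\sum_{i=1}^m\frac{\lambda_i^k}{c_i}\nabla c_i\,\partial_pc_i\Big), \tag{4.10}$$

where $\partial_pc_i$ is a row vector. The following result makes no assumption about how the iterates are generated or how they depend on $p$.

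**Theorem 4.3.** *Let $f$ and $c$ be of class $C^\infty$. For all $p$ outside a thin set, the following holds. Suppose that $c(x^k,p)>0$, that $M_k$ is nonsingular, and that there are $N$ and positive $\delta_k\to0$ with*

$$\|x^k-x^*\|+\sigma_k\le\delta_k,\qquad\|\lambda^k\|+\|M_k^{-1}\|+\sum_{i=1}^m\frac1{c_i(x^k,p)}\le\delta_k^{-N}. \tag{4.11}$$

*Then $S_k=S^*(x^*,p)+O(\delta_k)$. The limit is independent of the sequence, and it is the derivative of the limit point in the sense of Theorem 3.2 with $\ell=1$.*

*Every near-central sequence satisfies (4.11) for large $k$, with $\delta_k=O(\mu_k^{1/2})$ in case (ii) of Lemma 4.2, and with $\delta_k=O(\mu_k^a)$ in case (iii).*

*Proof.* Apply Section 3 with $\ell=1$ to $G=(\mathcal L_x,\lambda_1c_1,\dots,\lambda_mc_m)$ and $z=(x,\lambda)$. By (4.3), we have $X(z^k,p)=S_k$ and $\kappa(z^k,p)\le\sqrt n\,\sigma_k$, and $\chi(z^k,p)$ is bounded by a power of $1/\delta_k$. Hence $z^k\in\mathcal N_{N'}(x^*,p,\sqrt n\,\delta_k)$ for some $N'$ and all large $k$. Theorems 3.1 and 3.2 give the first claim. The second follows from Lemma 4.2, since bounded multipliers and (4.4) imply $1/c_i=O(1/\mu_k)$. ∎

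### 4.4. Examples

Problem (1.4) shows that exceptional parameters occur. The next two examples show that neither (2.2a) nor (2.2c) can be omitted from Theorem 4.1. In both, the local solution is $x^*=0$ for all $p$, yet the derivative estimates are unbounded for *every* $p$.

**Example 4.1.** Let $\varphi$ be smooth and supported in $(3/4,3/2)$, with $\varphi(1)=1$. Put

$$\psi(x,p)=\sum_{j\ge1}\varphi(2^jx)\sin(8^jp).$$

Take the single constraint $x\ge0$. Define $f$ by $f=0$ for $x\le0$ and $xf_x=\exp(-1/x+\psi)$ for $x>0$. Derivatives of $\psi$ grow at most like powers of $1/x$, so $f$ is $C^\infty$.

The stationarity condition is $-1/x+\psi=\log\mu$. It holds at $x^k=2^{-k}$ with $\mu_k=\exp(-2^k+\sin(8^kp))$. Since $\psi_x=O(1/x)$, we have $P_{xx}=\mu_k(x^{-2}+\psi_x)/x\ge\mu_k$ for large $k$. Thus (2.2b) and (2.2c) hold. However,

$$\partial_px(\mu_k,p)=-(1+o(1))\,2^k\cos(8^kp).$$

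This is unbounded for every $p$, because $\cos8t$ is near $1$ whenever $\cos t$ is near $0$.

**Example 4.2.** In polar coordinates $(\rho,\vartheta)$ on $\mathbf R^2$, let

$$f=\rho^4-e^{-1/\rho^2}\cos(\vartheta-p/\rho^2),\qquad c=e^{\rho^2}.$$

Both functions extend smoothly to the origin, and $P=f-\mu\rho^2$. For small $\mu$ there is a local minimizer with positive definite Hessian at $\vartheta=p/\rho^2$ and $\rho=(1+o(1))(\mu/2)^{1/2}$, where $\rho$ does not depend on $p$. Conditions (2.2a) and (2.2b) hold, but $\|\partial_px(\mu,p)\|=1/\rho\to\infty$.

## 5. Discussion

The classical justification of (1.3) applies the implicit function theorem at $\mu=0$, and so it needs a nonsingular limiting Jacobian. Our results show that, outside a thin set of parameters, power bounds along the sequence can take the place of that requirement. They apply even when the problem is degenerate for every parameter value, as happens with redundant constraints or with constraints that remain weakly active.

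Section 3 uses no structure specific to (1.1). It can be applied to systems with equality constraints or slack variables, to penalty and smoothing methods, and to equilibrium problems, once the bounds in (3.1) have been checked. If the multiplier estimates also converge like a power of $\mu$, they can be counted as part of $x$ in the proofs of Lemma 4.1 and Theorem 4.1. In the setting of [19, Section 3], this identifies the limits of their parameter derivatives with the derivatives of the analytic center of $\mathcal S_\lambda$, in the sense of Theorem 3.2.

The results have three limitations. The constants in (1.5) depend on $p$ and need not be locally bounded. A nominal parameter chosen for its symmetry may be exceptional, as in (1.4). The analysis also assumes exact arithmetic and infinitely many derivatives. We do not know the least smoothness under which (1.5) holds to a given order.
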